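\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Consistency for the\\ Order Book Dependent Hawkes Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mucciante and Sancetta (2024) estimate a point process whose intensity is a Hawkes term times a nonnegative combination of $K$ covariates. Their main result bounds the squared error on $[0,T]$ by $O_P(B\sqrt{\ln(1+K)/T})$, where $B$ limits the $\ell_1$ norm of the coefficients. A short proof is given, both for the joint estimator and for the surrogate loss used in their algorithm. It needs only calculus and the definition of a stochastic intensity. Stationarity, ergodic theorems and entropy bounds play no role. The same rates are obtained without the weak exogeneity condition, and an approximation error is removed from one of the bounds.
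\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the high dimensional consistency result of Mucciante and Sancetta (2024), henceforth MS. The result says that a self exciting model of trade arrivals can use very many order book covariates, at a statistical cost that is logarithmic in their number. It consists of Theorems 2 and 3 in MS. (We follow the numbering of arXiv:2307.09077.)

The model is as follows. Let $N$ be a simple point process on the real line, finite on bounded sets and adapted to a filtration $(\mathcal F_t)$. For $t>0$ its intensity is
\begin{equation}\label{model}
\lambda_0(t)=h_0(t)g_0(t),\qquad g_0(t)=X(t)'b_0,\qquad h_0=h_{\psi_0}.
\end{equation}
Here $X$ is a $K$ dimensional covariate process and, for $\psi=(c,d_1,\dots,d_L,a_1,\dots,a_L)$,
\begin{equation}\label{hawkes}
h_\psi(t)=c+\int_{(-\infty,t)}\sum_{l=1}^L d_l e^{-a_l(t-s)}\,dN(s).
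\end{equation}
The entries of the true parameter $\psi_0$ are $c_0$, $d_{0,l}$ and $a_{0,l}$. We write $dM=dN-\lambda_0\,dt$, and $\int_0^T$ is the integral over $(0,T]$.

Consistency comes down to bounding $\int_0^T h_\psi^{\pm1}X_k\,dM$ uniformly in $\psi$ and $k$. The proof in MS first establishes stationarity and ergodicity, by adapting Br\'emaud and Massouli\'e (1996). It then adapts moment bounds from the Hawkes literature and applies an ergodic lemma of Ogata (1978). Finally, it partitions the parameter space at every scale in order to use a chaining inequality of Nishiyama (2000).

We replace all of this by three short calculations. First, a drift inequality bounds the time averaged moments of the process, so no law of large numbers is needed. Second, Taylor's formula for a smooth version of the maximum handles the index $k$, using second moments only. Third, the fundamental theorem of calculus bounds the supremum over $\psi$ by an integral over $\psi$, which can be exchanged with the expectation.

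\subsection{Further Remarks on the Literature}

The closest work is MS, which builds on Sancetta (2018). The model, the estimators and the rates are those of MS, and we know of no other proof of their result. What is new here is the argument, together with the improvements that it yields.

Each of the three devices has precedents. Lyapunov functions for Hawkes processes with exponential kernels are used by Abergel and Jedidi (2015) and Clinet and Yoshida (2017) to prove ergodicity of a Markov process. We use only the drift inequality, which needs no Markov property. Lemma \ref{max} below is a counting process form of Nemirovski's inequality, and smoothing the norm is a standard way to prove such bounds (Juditsky and Nemirovski, 2008, D\"umbgen et al., 2010). The log-sum-exp function has been applied to maxima of martingales by Nishiyama (2022, Lemma A1.1.1); see the discussion in Nishiyama (2026). Clinet and Yoshida (2017, proof of Lemma 3.10 in arXiv:1512.01899) obtain uniformity in a parameter of fixed dimension from the Sobolev and Burkholder--Davis--Gundy inequalities. We use the classical $L_1$ form of the Sobolev inequality with mixed derivatives, which combines directly with a bound on an expected maximum. All three devices are proved here in the form needed.

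\subsection{Outline of the Paper}

Section \ref{sec:model} gives the conditions and compares them with those in MS. Section \ref{sec:est} defines the estimators, and Section \ref{sec:res} states the two theorems. Section \ref{sec:con} concludes. The Appendix contains the complete proofs.

\section{The Model}\label{sec:model}

\subsection{Regularity Conditions}

We write $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and maximum norms of a vector.

\begin{condition}[True Model]\label{c1}
The intensity is (\ref{model}), and $X$ is predictable with values in $[0,1]^K$. There are constants $\bar g>0$ and $\rho<1$ such that $g_0\le\bar g$ and $\bar g\sum_{l=1}^L d_{0,l}/a_{0,l}\le\rho$.
\end{condition}

\begin{condition}[Set $\mathcal G$]
The set $\mathcal G=\{X'b:\ b\in[0,\infty)^K,\ |b|_1\le B\}$ contains $g_0$.
\end{condition}

\begin{condition}[Set $\mathcal H$]
$\mathcal H=\{h_\psi:\psi\in\Psi\}$, where $\Psi$ is a compact subset of $(0,\infty)\times[0,\infty)^L\times(0,\infty)^L$ that contains $\psi_0$.
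\end{condition}

Let $\underline c$ and $\bar c$ be the smallest and largest values of $c$ on $\Psi$. Let $\underline a$ be the smallest value of any $a_l$ on $\Psi$, and set $\alpha=\underline a/2$.

\begin{condition}[Initial History]\label{c4}
$Y_0:=\int_{(-\infty,0]}e^{\alpha s}\,dN(s)$ is almost surely finite and is $O_P(1)$.
\end{condition}

These four conditions are our Regularity Conditions. As $T\to\infty$, we keep $L$, $\Psi$, $\bar g$ and $\rho$ fixed. Everything else, including $K$ and $B$, may change with $T$.

\subsection{Remarks on Regularity Conditions}

\paragraph{Condition \ref{c1}.} MS assume that $X$ is adapted and left continuous, and that $B\sum_l d_{0,l}/a_{0,l}<1$. This gives Condition \ref{c1} with $\bar g=B$. Our version restricts only the true intensity, so the tuning constant $B$ may be large. The two sets $\mathcal G$ and $\mathcal H$ are those of MS.

\paragraph{Condition \ref{c4}.} This is automatic in both settings considered by MS. If there are no events up to time zero, then $Y_0=0$. If $N$ is stationary with finite mean rate $m$, then $m=\E\int_0^1\lambda_0\,dt\le\bar g\bar c+\rho m$. Hence $\E Y_0=m/\alpha\le\bar g\bar c/(\alpha(1-\rho))$.

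\paragraph{Weak exogeneity and ergodicity.} MS also require $g_0$ to be a nondecreasing function of past events, possibly involving an exogenous process. They use this for their Theorem 1, which asserts that the stationary law is unique and ergodic. We need neither the condition nor that theorem.

This matters, because monotonicity alone does not give ergodicity. Take $K=L=1$, $c_0=d_{0,1}=b_0=B=1$ and $a_{0,1}=2$. Let $X(t)=1$ if $\limsup_{u\to\infty}N([t-u,t))/u>1$, and $X(t)=1/2$ otherwise. This is a positive nondecreasing function of the past. For $\gamma\in\{1/2,1\}$, the stationary linear Hawkes process with intensity $\gamma h_0$ is ergodic, with mean rate $\gamma/(1-\gamma/2)$ (Hawkes and Oakes, 1974, Br\'emaud and Massouli\'e, 1996). The two rates are $2/3$ and $2$, so $X\equiv\gamma$ in each case. Both processes therefore satisfy (\ref{model}), and their mixture is a stationary solution that is not ergodic. The theorems below cover this mixture too.

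\section{Estimation}\label{sec:est}

Write $\|f\|_T^2=T^{-1}\int_0^T f^2\,dt$. The quadratic loss and the surrogate loss of MS are
\[
Q_T(h,g)=-\frac2T\int_0^T hg\,dN+\|hg\|_T^2,\qquad
R_T(g;h)=-\frac2T\int_0^T\frac gh\,dN+\|g\|_T^2 .
\]
Let $(\tilde h,\tilde g)$ minimize $Q_T$ over $\mathcal H\times\mathcal G$. For $h\in\mathcal H$, let $\hat g^h$ minimize $R_T(\cdot\,;h)$ over $\mathcal G$, and let $g^h$ minimize $\|\lambda_0/h-g\|_T$ over $g\in\mathcal G$. Minimizers exist by continuity and compactness of the parameter sets. If there are several, any of them may be used.

\section{Asymptotic Results}\label{sec:res}

Set $r_T=B\sqrt{\ln(1+K)/T}$. The first result, on joint estimation, is Theorem 2 of MS.

\begin{theorem}\label{t1}
If the Regularity Conditions hold, then $\|\tilde h\tilde g-h_0g_0\|_T^2=O_P(r_T)$.
\end{theorem}

The second result, on the surrogate loss, contains Theorem 3 of MS.

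\begin{theorem}\label{t2}
If the Regularity Conditions hold, then:
\begin{enumerate}
\item uniformly in $h\in\mathcal H$,
\[
\sup_{g\in\mathcal G}\Big|R_T(g;h)-\|\lambda_0/h-g\|_T^2\Big|=\|\lambda_0/h\|_T^2+O_P(r_T),
\]
and $\sup_{h\in\mathcal H}\|\lambda_0/h\|_T^2\le\underline c^{-2}\|\lambda_0\|_T^2$;
\item $\sup_{h\in\mathcal H}\|\hat g^h-g^h\|_T^2=O_P(r_T)$;
\item $\|\hat g^{\hat h}-g_0\|_T^2=O_P(r_T)$ for any data dependent $\hat h\in\mathcal H$ with $\|(\hat h-h_0)g_0\|_T^2=O_P(r_T)$.
\end{enumerate}
\end{theorem}

In MS, Point 2 is stated for subsets $\mathcal H'\subseteq\mathcal H$ with the larger bound $O_P(\max\{r_T,A_T\})$, where $A_T=\sup_{h\in\mathcal H'}\|\lambda_0/h-g^h\|_T^2$. Convexity of $\mathcal G$ makes $A_T$ unnecessary. Neither theorem restricts the growth of $K$.

\section{Conclusion}\label{sec:con}

The consistency rates of MS follow from a subcritical bound on the true intensity and from smoothness of the Hawkes term in its parameters. The covariates need only be bounded and predictable. They may therefore be seasonal or nonstationary, and they may react to past trades in either direction. The out of sample test in MS is a separate result, which we have not treated.

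\section*{Appendix}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}

The only fact about point processes that we use is the defining property of the intensity:
\begin{equation}\label{comp}
\E\int_0^T\xi\,dN=\E\int_0^T\xi\lambda_0\,dt
\end{equation}
for predictable $\xi$ that is nonnegative or satisfies $\E\int_0^T|\xi|\lambda_0\,dt<\infty$. Integrals against $M$ are taken path by path.

Throughout, $T\ge1$ and the Regularity Conditions hold. The letter $C$ denotes a finite constant that may change from line to line. It depends only on $L$, $\Psi$, $\bar g$, $\rho$ and the numbers $v$ and $p$ below. Define
\[
Y(t)=\int_{(-\infty,t)}e^{-\alpha(t-s)}\,dN(s).
\]
Then $Y(t)\le Y_0+N((0,t))$ for $t>0$, and $\lambda_0\le C(1+Y)$.

\subsection{Three Lemmas}

We start with the moments.

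\begin{lemma}\label{mom}
If $Y_0\le v$ almost surely, then $\E\int_0^T(1+Y)^p\,dt\le CT$ for each $p\ge1$.
\end{lemma}

\begin{proof}
Let $\epsilon=(1-\rho)/2$ and
\[
V(t)=\int_{(-\infty,t]}\Big(\epsilon e^{-\alpha(t-s)}+\bar g\sum_{l=1}^L\frac{d_{0,l}}{a_{0,l}}e^{-a_{0,l}(t-s)}\Big)dN(s).
\]
At an event, $V$ jumps by at most $w:=\epsilon+\rho<1$. Since $a_{0,l}\ge\alpha$, we have $V(0)\le v$ and $\epsilon Y(t)\le V(t-)\le Y(t)$. Between events, using $\lambda_0\le\bar gh_0$,
\begin{equation}\label{drift}
\dot V=-\epsilon\alpha Y-\bar g(h_0-c_0)\le\bar g\bar c-\lambda_0-\epsilon\alpha V .
\end{equation}
Because $w<1$, we can fix $\theta>0$ with $e^{\theta w}-1\le\theta$. Then $U=e^{\theta V}$ jumps by at most $\theta U(t-)$. Let $\tau$ be the smaller of $T$ and the time of the $n$th event after zero. Then
\[
0\le U(\tau)\le e^{\theta v}+\int_0^\tau\theta U\dot V\,dt+\int_0^\tau\theta U(t-)\,dN(t).
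\]
Up to time $\tau$, both $V$ and $Y$ are at most $v+n$, so all the terms are bounded. Take expectations and use (\ref{comp}) and (\ref{drift}). The terms in $\lambda_0$ cancel, leaving
\[
0\le e^{\theta v}+\E\int_0^\tau\theta(\bar g\bar c-\epsilon\alpha V)e^{\theta V}dt\le e^{\theta v}+\E\int_0^\tau(C-U)\,dt .
\]
The last step holds because $(1+\theta\bar g\bar c-\theta\epsilon\alpha x)e^{\theta x}$ is bounded above for $x\ge0$. Letting $n\to\infty$ gives $\E\int_0^TU\,dt\le CT$. Finally, $(1+Y(t))^p\le Ce^{\theta\epsilon Y(t)}\le CU(t-)$.
\end{proof}

The next lemma accounts for the number of covariates.

\begin{lemma}\label{max}
Let $\xi$ be predictable with values in $\mathbb R^K$. If $\E\int_0^T(1+|\xi|_\infty^2)\lambda_0\,dt\le\sigma^2<\infty$, then
\[
\E\Big|\int_0^T\xi\,dM\Big|_\infty\le\sigma\sqrt{2\ln(2K)} .
\]
\end{lemma}

\begin{proof}
For $\eta>0$ let $\Phi(z)=\eta^{-1}\ln\sum_{k=1}^K(e^{\eta z_k}+e^{-\eta z_k})$. Then $|z|_\infty\le\Phi(z)$ and $\Phi(0)=\eta^{-1}\ln(2K)$. Given $x,z\in\mathbb R^K$, consider a random variable that takes the values $\pm x_k$ with probabilities proportional to $e^{\pm\eta z_k}$. The first derivative of $\Phi$ at $z$ in direction $x$ is its mean, and the second derivative is $\eta$ times its variance. By Taylor's formula,
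\[
|\nabla\Phi(z)'x|\le|x|_\infty,\qquad
\Phi(z+x)\le\Phi(z)+\nabla\Phi(z)'x+\frac\eta2|x|_\infty^2 .
\]
The process $Z(t)=\int_0^t\xi\,dM$ jumps by $\xi$ at events. Between events it is absolutely continuous with derivative $-\xi\lambda_0$. Use the chain rule between events and the last inequality at events to get
\[
|Z(T)|_\infty\le\Phi(Z(T))\le\frac{\ln(2K)}\eta+\int_0^T\nabla\Phi(Z(t-))'\xi(t)\,dM(t)+\frac\eta2\int_0^T|\xi|_\infty^2\,dN .
\]
The integrand against $M$ is predictable and bounded in absolute value by $|\xi|_\infty\le1+|\xi|_\infty^2$. By (\ref{comp}) that integral has mean zero, and $\E|Z(T)|_\infty\le\eta^{-1}\ln(2K)+\eta\sigma^2/2$. Choose $\eta=\sqrt{2\ln(2K)}/\sigma$.
\end{proof}

All the noise in the two theorems is controlled by the single random variable
\[
D_T=\max_{j\in\{-1,1\}}\ \max_{k\le K}\ \sup_{\psi\in\Psi}\Big|\frac1T\int_0^T h_\psi^{\,j}X_k\,dM\Big| .
\]

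\begin{lemma}\label{unif}
$D_T=O_P\big(\sqrt{\ln(1+K)/T}\big)$.
\end{lemma}

\begin{proof}
Let $q=2L+1$. Enclose $\Psi$ in a compact box $I\subset\mathbb R^q$ with sides of length at least one, on which $c\ge\underline c$, $d_l\ge0$ and $a_l\ge\underline a$. For $J\subseteq\{1,\dots,q\}$, let $\partial_J$ differentiate once in each coordinate in $J$, with $\partial_\emptyset F=F$. Every smooth function $F$ on $I$ satisfies
\begin{equation}\label{sob}
\sup_I|F|\le\sum_J\int_I|\partial_JF(\psi)|\,d\psi .
\end{equation}
Indeed, in one variable $|F(x)|\le|F(y)|+\int|\dot F|$, and averaging over $y$ gives $|F(x)|\le\int(|F|+|\dot F|)$. Applying this in each coordinate in turn gives (\ref{sob}).

For $\psi\in I$ and $u\ge0$, any fixed derivative of $d_le^{-a_lu}$ in $\psi$ is at most a constant times $e^{-\alpha u}$ in absolute value. Hence $h_\psi(t)$ is smooth in $\psi$, and its derivatives of orders $0,\dots,q$ are bounded by $C(1+Y(t))$. Since $h_\psi\ge\underline c$, the chain rule gives
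\begin{equation}\label{der}
|\partial_J(h_\psi^{\,j})|\le C(1+Y)^q,\qquad j=\pm1,\quad\psi\in I .
\end{equation}
These derivatives are adapted and left continuous in $t$, hence predictable.

Suppose first that $Y_0\le v$. Each path of $Y$ is bounded on $(0,T]$, so we may differentiate $F(\psi)=\int_0^Th_\psi^{\,j}X_k\,dM$ under the integral sign. By (\ref{sob}) and Tonelli's theorem,
\[
T\,\E D_T\le\sum_{j=\pm1}\sum_J\int_I\E\Big|\int_0^T\partial_J(h_\psi^{\,j})X\,dM\Big|_\infty d\psi .
\]
By (\ref{der}) and Lemma \ref{mom} with $p=2q+1$, Lemma \ref{max} applies to each $\xi=\partial_J(h_\psi^{\,j})X$ with $\sigma^2=CT$. As $\ln(2K)\le2\ln(1+K)$, we obtain $\E D_T\le C\sqrt{\ln(1+K)/T}$.

In general, condition on the event $\{Y_0\le v\}$, with $v$ large enough that it has positive probability. The event belongs to $\mathcal F_0$, so (\ref{comp}) is preserved. Markov's inequality gives
\[
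\Pr\Big(D_T>x\sqrt{\ln(1+K)/T}\Big)\le\Pr(Y_0>v)+C/x .
\]
By Condition \ref{c4}, the right hand side is made small by choosing first $v$ and then $x$.
\end{proof}

Since $g=X'b$ with $|b|_1\le B$, we have for all $h\in\mathcal H$ and $g\in\mathcal G$ simultaneously
\begin{equation}\label{noise}
\Big|\frac1T\int_0^Th^{\pm1}g\,dM\Big|\le BD_T=O_P(r_T).
\end{equation}
The remaining steps hold path by path, so they apply to data dependent $h$ and $g$.

\subsection{Proof of Theorem \ref{t1}}

Substituting $dN=\lambda_0\,dt+dM$ in the loss gives
\[
Q_T(h,g)=\|hg-\lambda_0\|_T^2-\|\lambda_0\|_T^2-\frac2T\int_0^Thg\,dM .
\]
Thus $Q_T(\tilde h,\tilde g)\le Q_T(h_0,g_0)$ and (\ref{noise}) imply $\|\tilde h\tilde g-\lambda_0\|_T^2\le4BD_T=O_P(r_T)$.\qed

\subsection{Proof of Theorem \ref{t2}}

Fix $h\in\mathcal H$ and write $y=\lambda_0/h$. The same substitution gives
\begin{equation}\label{R}
R_T(g;h)=\|y-g\|_T^2-\|y\|_T^2-\frac2T\int_0^T\frac gh\,dM .
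\end{equation}
Since $\hat g^h$ is a minimizer, (\ref{noise}) and (\ref{R}) show that
\begin{equation}\label{basic}
\|y-\hat g^h\|_T^2\le\|y-g\|_T^2+4BD_T\qquad\text{for all }g\in\mathcal G .
\end{equation}

\paragraph{Proof of Point 1.} By (\ref{noise}) and (\ref{R}), the supremum over $g$ differs from $\|y\|_T^2$ by at most $2BD_T$, whatever $h$ is. The second assertion follows from $h\ge\underline c$.

\paragraph{Proof of Point 2.} As $g^h$ is a projection of $y$ on the convex set $\mathcal G$, we have $\int_0^T(y-g^h)(\hat g^h-g^h)\,dt\le0$. Expanding the square and using (\ref{basic}) with $g=g^h$,
\[
\|\hat g^h-g^h\|_T^2\le\|y-\hat g^h\|_T^2-\|y-g^h\|_T^2\le4BD_T .
\]
This bound does not depend on $h$.

\paragraph{Proof of Point 3.} Use (\ref{basic}) with $g=g_0$, and note that $y-g_0=(h_0-h)g_0/h$. Then
\[
\|\hat g^h-g_0\|_T^2\le2\|y-\hat g^h\|_T^2+2\|y-g_0\|_T^2\le4\underline c^{-2}\|(h-h_0)g_0\|_T^2+8BD_T .
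\]
Setting $h=\hat h$ completes the proof.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Abergel, F. and A. Jedidi (2015) Long-Time Behavior of a Hawkes Process-Based Limit Order Book. SIAM Journal on Financial Mathematics 6, 1026--1043.
\item Br\'emaud, P. and L. Massouli\'e (1996) Stability of Nonlinear Hawkes Processes. Annals of Probability 24, 1563--1588.
\item Clinet, S. and N. Yoshida (2017) Statistical Inference for Ergodic Point Processes and Application to Limit Order Book. Stochastic Processes and their Applications 127, 1800--1839.
\item D\"umbgen, L., S. van de Geer, M. Veraar and J. Wellner (2010) Nemirovski's Inequalities Revisited. American Mathematical Monthly 117, 138--160.
\item Hawkes, A. and D. Oakes (1974) A Cluster Process Representation of a Self-Exciting Process. Journal of Applied Probability 11, 493--503.
\item Juditsky, A. and A. Nemirovski (2008) Large Deviations of Vector-Valued Martingales in 2-Smooth Normed Spaces. arXiv:0809.0813.
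\item Mucciante, L. and A. Sancetta (2024) Estimation of an Order Book Dependent Hawkes Process for Large Datasets. Journal of Financial Econometrics 22, 1098--1129. arXiv:2307.09077.
\item Nishiyama, Y. (2000) Weak Convergence of Some Classes of Martingales with Jumps. Annals of Probability 28, 685--712.
\item Nishiyama, Y. (2022) Martingale Methods in Statistics. Chapman and Hall/CRC.
\item Nishiyama, Y. (2026) From $L$-Domination Maximal Inequalities to Infinite-Dimensional Martingales, towards High-Dimensional Statistics. arXiv:2603.29739.
\item Ogata, Y. (1978) The Asymptotic Behaviour of Maximum Likelihood Estimators for Stationary Point Processes. Annals of the Institute of Statistical Mathematics 30, 243--261.
\item Sancetta, A. (2018) Estimation for the Prediction of Point Processes with Many Covariates. Econometric Theory 34, 598--627.
\end{list}

\end{document}
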